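\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,tcolorbox,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\cx}{\preceq_{\rm cx}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\Cov}{{\rm Cov}}
\def\IND{\mathbbm{1}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\title{The intermediate dimension of non-gaussian\\ Dvoretzky-Milman embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartl and Mendelson constructed Dvoretzky-Milman embeddings as products $\R^d\to\R^m\to\R^n$ in which the outer matrix has iid subgaussian entries and $m$ is at least the fourth power of the critical dimension $k$. We find the order of the smallest possible $m$ when the columns of the outer matrix are independent copies of an arbitrary symmetric, isotropic vector $Z$ whose marginals have bounded fourth moments. If $\log^{14}(mn)\lesssim k\leq n/2$ and the failure probability is to be exponentially small in $k$, the answer is $k$ times the square of the subgaussian constant that $Z$ has after an event of probability $e^{-\Theta(k)}$ is discarded. The lower bound holds for every nearly isometric inner matrix, and a gaussian one attains it.
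\end{abstract}

\section{Introduction}

Milman's version \cite{Mil} of Dvoretzky's theorem \cite{Dv} attaches to every norm on $\R^n$ a dimension up to which random subspaces are almost Euclidean. Let $K$ be the unit ball of a norm $\|\cdot\|$, let $K^\circ$ be its polar, and let $G$ be the standard gaussian vector in $\R^n$. The \emph{critical dimension} of $K$ is
\[
d^\ast(K)=\left(\frac{\E\|G\|}{\sup_{t\in K^\circ}\|t\|_2}\right)^2 .
\]
If $d\leq c\eps^2d^\ast(K)$, then outside an event of probability $2\exp(-c\eps^2d^\ast(K))$ an $n\times d$ gaussian matrix sends all unit vectors to vectors of norm $(1\pm\eps)\E\|G\|$; see \cite{AGM}.

A matrix of random signs does not have this property, as the cube shows. Mendelson \cite{Men} (for isomorphic embeddings) and Bartl and Mendelson \cite{BM} (for almost isometric ones) overcame that by passing through an intermediate space $\R^m$. Given independent copies $X_i$ of a random vector $X\in\R^d$ and, independently, copies $Z_i$ of a random vector $Z\in\R^n$, set
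\[
\Gamma=\frac{1}{\sqrt m}\sum_{i=1}^m\inr{X_i,\cdot}e_i\colon\R^d\to\R^m,
\qquad
D=\sum_{i=1}^m\inr{e_i,\cdot}Z_i\colon\R^m\to\R^n .
\]

\begin{Theorem}[\cite{BM}]\label{thm:BM}
Let $X$ be isotropic and rotation invariant, satisfy $L_4-L_2$ norm equivalence, and be such that the singular values of $\Gamma$ are typically $1+O((d/m)^{2/\alpha})$, where $\alpha\geq4$. Let $Z$ be symmetric, isotropic and subgaussian, with iid coordinates. Suppose that $n$ is large, $\eps$ is small, $k=d^\ast(K)\gtrsim\log n$, $m=Ck^\alpha$ and $d\leq c\eps^2k/\log(1/\eps)$. Then there is $\Lambda\sim\E\|G\|$ such that for a typical $\Gamma$, with $\PP_Z$-probability at least $1-2\exp(-c\eps^2k)$,
\begin{equation}\label{eq:DM}
\sup_{u\in S^{d-1}}\left|\frac{\|D\Gamma u\|}{\Lambda}-1\right|\leq C\eps .
\end{equation}
The constants depend only on those implicit in the assumptions.
\end{Theorem}

In both \cite{Men} and \cite{BM} the heavy tails are confined to $X$. Other non-gaussian embedding theorems concern special targets, such as spaces of cotype 2 \cite{MT} or $\ell_q$ spaces \cite{ALSS}. This leaves open how far the assumption on $Z$ can be relaxed for general norms, and at what cost in $m$. We show that the cost is governed by one number, which is read off the one-dimensional marginals of a truncation of $Z$.

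\begin{Definition}\label{def:sigma}
Let $Z$ be symmetric and isotropic, and let $p\geq1$. Denote by $\sigma_p(Z)$ the infimum of all $\sigma\geq1$ for which there is a symmetric Borel set $B$ such that $\PP(Z\notin B)\leq e^{-p}$ and
\begin{equation}\label{eq:sigma}
\sup_{\theta\in S^{n-1}}\E\inr{Z,\theta}^2\exp\left(\inr{Z,\theta}^2/\sigma^2\right)\IND_B(Z)\leq2 .
\end{equation}
Define $\kappa_p(Z)\geq 1$ in the same way, with \eqref{eq:sigma} replaced by $\sup_\theta\|\inr{Z,\theta}\IND_B(Z)\|_{\psi_2}\leq\kappa$.
\end{Definition}

Both numbers are finite, and they are equivalent under $L_4-L_2$ norm equivalence (Lemma \ref{lem:sk}). Our main result is the following lower bound. In it $\Gamma$ is a fixed matrix, which need not come from a random vector $X$.

\begin{tcolorbox}
\begin{Theorem}\label{thm:lower}
For $A\geq1$ and $0<\delta\leq1$ there are constants $c_1,c_2$, depending only on $A$ and $\delta$, with the following property. Let $Z$ be symmetric and isotropic, let $c_1\log(em)\leq k\leq n/2$ and $\delta k\leq d\leq k$, and let $\Gamma$ satisfy $\|\Gamma u\|_2^2\geq1/2$ on $S^{d-1}$. Assume one of the following.
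\begin{enumerate}
\item[(a)] For every $K$ with $d^\ast(K)=k$, with probability at least $1-e^{-\delta k}$,
\[ \sup_{u\in S^{d-1}}\|D\Gamma u\|\leq A\,\E\|G\| . \]
\item[(b)] $k\geq c_1\log^{14}(emn)$, the rows of $\Gamma$ have length at most $A\sqrt{d/m}$, and for every $K$ with $d^\ast(K)=k$ there is some number $\Lambda>0$ such that with probability at least $1-e^{-\delta k}$,
\[ \Lambda\leq\|D\Gamma u\|\leq A\Lambda\quad\text{for all }u\in S^{d-1}. \]
\end{enumerate}
Then
\[ m\geq c_2\,k\,\sigma^2_{\delta k/2}(Z). \]
\end{Theorem}
\end{tcolorbox}

Condition (a) is the upper half of \eqref{eq:DM} for one fixed $\eps$. Case (b) shows that the obstruction remains when the normalisation $\Lambda\sim\E\|G\|$ is given up. We are not aware of an earlier lower bound on $m$ that applies to a general $Z$. It is matched by the next result.

\begin{Theorem}\label{thm:upper}
There are absolute constants $c,C$ with the following property. Let $Z$ be symmetric and isotropic, with $\sup_{\theta\in S^{n-1}}\E\inr{Z,\theta}^4\leq e^p/4$. Let $\eps\leq c$ and
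\[
m\geq C\sigma_p^2(Z)\max\{k,\log^{14}(emn)\},\qquad
\eps^2k\geq C\log\log m,\qquad
d\leq\frac{c\,\eps^2k}{\log(1/\eps)} .
\]
Let $X$ be the standard gaussian vector in $\R^d$. There is a set $\Omega$ of matrices, depending on neither $Z$ nor $K$, with $\PP(\Gamma\in\Omega)\geq1-e^{-c\eps^2k}$, and for every $K$ with $d^\ast(K)\geq k$ there is $\Lambda\in[c\E\|G\|,C\E\|G\|]$, such that for each $\Gamma\in\Omega$, \eqref{eq:DM} holds with $\PP_Z$-probability at least $1-e^{-c\eps^2k}-me^{-p}$.
\end{Theorem}

Taking $\eps$ fixed and $p=\delta k/2$, the two theorems combine as follows.

\begin{tcolorbox}
Let $Z$ be symmetric, isotropic and satisfy $L_4-L_2$ norm equivalence, and let $\log^{14}(mn)\lesssim k\leq n/2$. Up to the values of the constants, the conclusion of Theorem \ref{thm:BM} can be achieved with a nearly isometric $\Gamma$ if and only if $m\gtrsim k\,\kappa_{ck}^2(Z)$.
\end{tcolorbox}

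Here are some values of the parameter.

\begin{Proposition}\label{prop:ex}
Let $Z$ be symmetric and isotropic, and let $0<\gamma\leq2$.
\begin{enumerate}
\item[(1)] If $Z$ has iid coordinates with tails $\exp(-(t/c_\gamma)^\gamma)$ and $p\geq\log(en)$, then $\sigma_p^2(Z)$ is equivalent to $p^{2/\gamma-1}$, with constants depending on $\gamma$.
\item[(2)] If $\|Z\|_2\leq\sqrt n$ and $\sup_\theta\|\inr{Z,\theta}\|_{\psi_\gamma}\leq L$, then $\sigma_p^2(Z)\leq C(\gamma,L)n^{1-\gamma/2}$. If $\gamma<2$ and $n$ is a large power of $2$, there is such a vector in $\{-1,1\}^n$, with $L=L(\gamma)$, for which $\sigma_p^2(Z)\geq c(\gamma)n^{1-\gamma/2}$ for every $p\geq1$.
\end{enumerate}
\end{Proposition}

Thus, in the range described in the box, iid Weibull coordinates call for $m\sim k^{2/\gamma}$. The value $m\sim k^4$ used in \cite{BM} is exactly what tails of order $\exp(-\sqrt t)$ require. Without independence the transition is abrupt: $m\sim k$ suffices for every subgaussian $Z$, but for each $\gamma<2$ there is a $\psi_\gamma$ vector that needs $m\sim kn^{1-\gamma/2}$. By case (a), this last lower bound holds already when $k$ is a large multiple of $\log n$, and it is then exponential in the critical dimension.

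\vspace{0.5em}
The difficulty in Theorem \ref{thm:upper}, and in case (b), is that $m$ is only linear in the square of the subgaussian constant $\kappa$. One has to know that so short a sum already has the gaussian size in every norm. Talagrand's comparison theorem \cite{Tal} gives only an upper bound, and loses a factor $\kappa$. We move that loss to a second-order term.

\begin{Theorem}\label{thm:comp}
There are absolute constants $c,C$ with the following property. Let $Y_1,\dots,Y_m$ be independent copies of a symmetric vector $Y\in\R^n$ with $\Cov(Y)\preceq\Id$ and $\sup_{\theta\in S^{n-1}}\|\inr{Y,\theta}\|_{\psi_2}\leq\kappa$, where $\kappa\geq1$. Put $q=\log(emn)$. For every norm,
\[
\E\Big\|\sum_{i=1}^mY_i\Big\|\leq C\left(\sqrt m+\kappa q^{13/2}\right)\E\|G\| .
\]
If also $\Cov(Y)\succeq\frac12\Id$ and $m\geq C\kappa^2q^{13}$, then $\E\|\sum_{i=1}^mY_i\|\geq c\sqrt m\,\E\|G\|$.
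\end{Theorem}

The closest result we know of is due to Brazitikos \cite{Br}, who obtained a two-sided comparison for sums of $m\gtrsim\log n$ isotropic log-concave vectors. His proof uses the Poincar\'e inequality, which is not available here. Ours starts from the convex-order comparison theorem of van Handel \cite{vH} and its refinement by Hua, Song and Tudose \cite{HST}.

\begin{Remark}
For $\log m\lesssim k\leq\log^{14}(mn)$ our bounds on $m$ differ by a polylogarithmic factor; the exponent $14$ has not been optimised. The exponentially small failure probability, which is part of Theorem \ref{thm:BM}, is used in the proof of the lower bound. Finally, Theorem \ref{thm:upper} is proved only for gaussian $X$, so it does not contain Theorem \ref{thm:BM}.
\end{Remark}

\section{Preliminaries}

The letters $c,C,C_0,\dots$ stand for absolute constants unless a dependence is indicated. We abbreviate $\ell=\E\|G\|$ and $\mathcal R=\sup_{t\in K^\circ}\|t\|_2$; note that $\mathcal R\leq2\ell$. We write $\|\xi\|_{\psi_\gamma}=\inf\{L:\E\exp(|\xi/L|^\gamma)\leq2\}$. The relation $U\cx V$ means that $\E\phi(U)\leq\E\phi(V)$ for every convex $\phi$. If $S$ is a matrix then $SG\cx\|S\|_{\rm op}G$. A law is \emph{strongly log-concave} if it has a log-concave density with respect to the law of $G$; this class is invariant under translations.

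\begin{Theorem}\label{thm:tools}
Let $Y$ and $W$ be centred random vectors in $\R^n$.
\begin{enumerate}
\item[(1)] {\rm\cite[Theorem 1.1]{vH}} If $\sup_{\theta\in S^{n-1}}\|\inr{Y,\theta}\|_{\psi_2}\leq\kappa$, then $Y\cx C\kappa G$.
\item[(2)] {\rm\cite[Proposition 3.3]{HST}} If $Y$ is finitely supported and $Y\cx\frac\lambda2G$, then $Y$ can be coupled with a standard gaussian vector $H$ so that $\E(H|Y)=Y/\lambda$ and the law of $H$ given $Y$ is strongly log-concave.
\item[(3)] If $W$ is strongly log-concave, then it is a $1$-Lipschitz image of $G$ {\rm\cite{Caf}}, and $W\cx G$ {\rm\cite{Har}}. Hence, by {\rm\cite{Str}}, it can be coupled with a standard gaussian vector $H'$ so that $\E(H'|W)=W$.
\end{enumerate}
\end{Theorem}

The next device is the one behind Pisier's logarithmic bound on the $K$-convexity constant \cite{Pis}.

\begin{Lemma}\label{lem:sign}
Let $Q\geq1$ be an integer. There are a number $0<M\leq2Q$ and a random pair $(s,\rho)\in\{-1,1\}\times[-\frac12,\frac12]$ such that $M\,\E s\rho^j=\IND_{\{j=1\}}$ for $0\leq j\leq Q$. The same is true with $\rho\in[0,\frac12]$ and $M\leq4Q^2$.
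\end{Lemma}

\begin{proof}
By the inequalities of Bernstein and Markov, the functional $P\mapsto P'(0)$ on polynomials of degree at most $Q$ has norm at most $2Q$ in $C[-\frac12,\frac12]$ and at most $4Q^2$ in $C[0,\frac12]$. By the Hahn-Banach theorem it is represented by a signed measure $\nu$ whose total variation $M$ obeys the same bound. Let $\rho$ have law $|\nu|/M$ and put $s=\frac{d\nu}{d|\nu|}(\rho)$.
\end{proof}

\begin{Lemma}\label{lem:sk}
We have $\kappa_p(Z)\leq\sqrt2\sigma_p(Z)$. If $\sup_\theta\|\inr{Z,\theta}\|_{L_4}\leq L$, then $\sigma_p(Z)\leq\sqrt2L\kappa_p(Z)$.
\end{Lemma}

\begin{proof}
Let $\xi=\inr{Z,\theta}\IND_B(Z)$. Since $e^y-1\leq ye^y$, \eqref{eq:sigma} implies that
\begin{equation}\label{eq:mgf}
\E\exp(\xi^2/\sigma^2)\leq1+2/\sigma^2 ,
\end{equation}
and thus $\E\exp(\xi^2/2\sigma^2)\leq\sqrt3$. Conversely, let $\|\xi\|_{\psi_2}\leq\kappa$ and $\sigma^2=2L^2\kappa^2$. By convexity and the Cauchy-Schwarz inequality,
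\[
\E\xi^2(e^{\xi^2/\sigma^2}-1)\leq L^{-2}\,\E\xi^2(e^{\xi^2/2\kappa^2}-1)\leq\big(\E e^{\xi^2/\kappa^2}-1\big)^{1/2}\leq1. \qedhere
\]
\end{proof}

\section{The lower bound---proof of Theorem \ref{thm:lower}(a)}

Moderate values of $\inr{Z,\theta}$ will be controlled by testing $D\Gamma$ against the single functional $\theta$. Large values are too rare to be seen that way, so we collect all the directions in which they are too likely into one norm. The construction is an exhaustion argument in the spirit of Nikishin \cite{Nik}.

Call a nonempty set $T\subset B_2^n$ \emph{small} if $\E\sup_{t\in T}|\inr{G,t}|\leq\sqrt k/2$.

\begin{Lemma}\label{lem:remove}
Let $k\geq144$, $M>0$, and let $Z$ be any random vector in $\R^n$. There is a small set $T$ such that $B=\{z:\sup_{t\in T}\inr{z,t}^2\leq M\}$ satisfies
\begin{equation}\label{eq:remove}
\PP\left(\inr{Z,\theta}^2>My,\ Z\in B\right)\leq e^{-ky/32}\qquad\text{for all }\theta\in S^{n-1},\ y\geq1 .
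\end{equation}
\end{Lemma}

\begin{proof}
Let $(\theta_j,y_j)_{j\geq1}$ be dense in $S^{n-1}\times[1,\infty)$, put $U_j=\{z:\inr{z,\theta_j}^2>My_j\}$, and let $B_0=\R^n$. If $\PP(Z\in U_j\cap B_{j-1})>e^{-ky_j/32}$, call $j$ \emph{selected} and set $B_j=B_{j-1}\setminus U_j$. Otherwise set $B_j=B_{j-1}$. Let $T$ consist of $0$ and the vectors $\theta_j/\sqrt{y_j}$ for selected $j$, so that $B=\bigcap_jB_j$. Then \eqref{eq:remove} holds for each $(\theta_j,y_j)$, and by Fatou's lemma for all $(\theta,y)$.

The sets that were removed are disjoint, so $\sum_{j\text{ selected}}e^{-ky_j/32}\leq1$. As $y_j\geq1$, for $v\geq\sqrt k/4$,
\[
\PP\Big(\sup_{t\in T}|\inr{G,t}|>v\Big)\leq2\sum_{j\text{ selected}}e^{-v^2y_j/2}\leq2e^{-(v^2/2-k/32)} .
\]
Integrating, $\E\sup_{t\in T}|\inr{G,t}|\leq\sqrt k/4+3\leq\sqrt k/2$.
\end{proof}

Case (a) follows from the next proposition, because $a\leq4A^2/\delta$. The explicit dependence on $A$ will be needed for case (b).

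\begin{Proposition}\label{prop:tail}
Let $p=\delta k\geq144\log(em)$, $k\leq n/2$ and $p\leq d\leq k$. Assume that $\|\Gamma u\|_2^2\geq1/2$ on $S^{d-1}$ and that (a) holds. Put $a=4A^2k/d$ and $\zeta=64am/p$. Then
\[
\kappa_{p/2}^2(Z)\leq3\zeta\qquad\text{and}\qquad\sigma_{p/2}^2(Z)\leq32a\zeta .
\]
\end{Proposition}

\begin{proof}
Let $x_1,\dots,x_m$ be the rows of $\Gamma$. We have $\sum_i\|x_i\|_2^2\geq d/2$ and $m\geq d\geq p$.

Given a small set $T$ and $0<\eta\leq1$, the norm $\max\{\sup_{t\in T}|\inr{z,t}|,|z_1|,\eta\|z\|_2\}$ has $\mathcal R=1$. Its gaussian mean is continuous in $\eta$, is less than $\sqrt k$ for $\eta$ near $0$, and is at least $\sqrt{n/2}\geq\sqrt k$ for $\eta=1$. So for some $\eta$ its critical dimension is $k$, and (a) gives
\begin{equation}\label{eq:test}
\PP\Big(\sup_{u\in S^{d-1}}\sup_{t\in T}\inr{D\Gamma u,t}^2>A^2k\Big)\leq e^{-p}.
\end{equation}

\noindent\underline{\bf Step 1:} \emph{Moderate values.}
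Fix $\theta\in S^{n-1}$ and let $\xi_i=\inr{Z_i,\theta}$. By \eqref{eq:test} for $T=\{\theta\}$, we have $\PP(\|\sum_i\xi_ix_i\|_2^2>A^2k)\leq e^{-p}$. Conditionally on $(|\xi_i|)_{i=1}^m$ the signs are independent and symmetric. Hence, by the Paley-Zygmund inequality, $\|\sum_i\xi_ix_i\|_2^2\geq\frac12\sum_i\xi_i^2\|x_i\|_2^2$ with conditional probability at least $1/12$, and
\[
\PP\Big(\sum_{i=1}^m\xi_i^2\|x_i\|_2^2>2A^2k\Big)\leq12e^{-p}.
\]
The average of this sum over the $m$ cyclic shifts of $(\xi_i)$ is at least $\frac d{2m}\sum_i\xi_i^2$. By the union bound,
\begin{equation}\label{eq:squares}
\PP\Big(\sum_{i=1}^m\xi_i^2>am\Big)\leq12me^{-p}\leq e^{-p/2}.
\end{equation}

Let $a\leq x\leq am$, $w=\PP(\xi_1^2>x)$ and $j=\lceil am/x\rceil$, so that $j\leq\min\{m,2am/x\}$. Form $j$ disjoint groups of $b=\lfloor m/j\rfloor$ indices. Then $x/4a\leq b\leq x/a$, and $bw\leq1$ by Chebyshev's inequality. A given group contains an index with $\xi_i^2>x$ with probability $1-(1-w)^b\geq bw/2$. If all groups do, the event in \eqref{eq:squares} occurs. Therefore $(xw/8a)^j\leq e^{-p/2}$, and
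\begin{equation}\label{eq:moderate}
\PP(\inr{Z,\theta}^2>x)\leq\frac{8a}{x}\exp\Big(-\frac{px}{4am}\Big),\qquad a\leq x\leq am .
\end{equation}

\noindent\underline{\bf Step 2:} \emph{Large values.}
Let $T$ and $B$ be given by Lemma \ref{lem:remove} with $M=am$. Choose $i$ with $\|x_i\|_2^2\geq d/2m$ and let $u=x_i/\|x_i\|_2$. Then $D\Gamma u=\|x_i\|_2Z_i+V$, where $V$ is symmetric and independent of $Z_i$. If $Z_i\notin B$, some $t\in T$ has $\|x_i\|_2^2\inr{Z_i,t}^2>A^2k$, and then $\inr{D\Gamma u,t}^2>A^2k$ with conditional probability at least $1/2$. By \eqref{eq:test},
\[
\PP(Z\notin B)\leq2e^{-p}\leq e^{-p/2}.
\]
For $x\geq am$, \eqref{eq:remove} gives $\PP(\inr{Z,\theta}^2>x,Z\in B)\leq e^{-2x/\zeta}$. In that range $xe^{-x/\zeta}$ is decreasing, so it is at most $am\,e^{-p/64}\leq a$.

\vspace{0.5em}
\noindent\underline{\bf Step 3:} \emph{Integration.}
Put $\xi=\inr{Z,\theta}\IND_B(Z)$. By \eqref{eq:moderate} and Step 2,
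\[
\PP(\xi^2>x)\leq\frac{8a}{x}e^{-x/\zeta}\qquad\text{for all }x>0;
\]
for $x\leq a$ this is trivial, since $\zeta\geq64a$. It follows that $\PP(\xi^2>x)\leq2e^{-x/\zeta}$ for all $x>0$, and so $\E\exp(\xi^2/3\zeta)\leq2$. Finally, for $\sigma^2=32a\zeta$,
\[
\E\xi^2(e^{\xi^2/\sigma^2}-1)\leq\int_0^\infty\frac{2x}{\sigma^2}e^{x/\sigma^2}\cdot\frac{8a}{x}e^{-x/\zeta}\,dx\leq\frac{16a}{\sigma^2}\cdot2\zeta=1 .
\]
As $\E\xi^2\leq1$, this is \eqref{eq:sigma}.
\end{proof}

\section{Short sums have the gaussian size---proof of Theorem \ref{thm:comp}}

\subsection{Outline of the argument}

We first show that a sum of $\kappa^2$ copies of $Y$ obeys, up to logarithms and a negligible error, the same convex-order bound as a single copy. To do that, all the copies are coupled with one gaussian vector. After a copy has been drawn, the gaussian vector is perturbed so as to become independent of it, and is then used again. Each perturbation has covariance at most $\kappa^{-2}\Id$, so after $\kappa^2$ steps the vector is still well correlated with its starting point.

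The normalised block sums are then essentially subgaussian with a polylogarithmic constant, and averaging polylogarithmically many blocks removes the logarithms.

Markov chains that preserve the gaussian measure were used for vector balancing in \cite{LSS}, and a different resampling chain appears in \cite{Br}. The second step uses the Stein kernel of a Lipschitz image of $G$, as in \cite{Cha}, and concentration of averaged random covariances, as in \cite{EMZ,Br}.

\subsection{Reusing a gaussian vector}

\begin{Proposition}\label{prop:block}
Let $Y$ be symmetric and finitely supported, with $\Cov(Y)\preceq\Id$ and $Y\cx\frac\lambda2G$. If $1\leq r\leq\lambda^2/4$, then $\sum_{i=1}^rY_i=F+E$, where $F$ and $E$ are centred functions of $(Y_i)_{i=1}^r$,
\[
F\cx C\lambda\log^3(ern)\,G\qquad\text{and}\qquad(\E\|E\|_2^2)^{1/2}\leq10^{-3}\lambda .
\]
\end{Proposition}

\begin{proof}
Let $Q=\lceil C_0\log(ern)\rceil$ for a large constant $C_0$. Let $(M_1,s,\rho)$ and $(M_2,s',\rho')$ be given by the two parts of Lemma \ref{lem:sign}. Throughout, $\theta\in S^{n-1}$.

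\vspace{0.5em}
\noindent\underline{\bf Step 1:} \emph{One move.}
Couple $Y$ with $H$ as in Theorem \ref{thm:tools}(2) and put $W=H-Y/\lambda$. Applying Theorem \ref{thm:tools}(3) conditionally on $Y$, we obtain a standard gaussian vector $H'$ that is independent of $Y$ and satisfies $\E(H'|Y,H)=W$. Let $N=H'-W$. By orthogonality,
\[
\Cov(N)=\Id-\Cov(W)=\lambda^{-2}\Cov(Y).
\]
Take $(s,\rho)$, $(Y,H,H')$ and a standard gaussian vector $H''$ to be independent, and define
\[
G^-=\rho H+\sqrt{1-\rho^2}H'',\qquad G^+=\rho H'+\sqrt{1-\rho^2}H'',\qquad\omega=(s,\rho,Y).
\]
These have three properties.
\begin{enumerate}
\item[(i)] $G^-$ and $G^+$ are standard gaussian, $G^-$ is independent of $(s,\rho)$, and $G^+$ is independent of $\omega$.
\item[(ii)] $G^+-G^-=-\rho Y/\lambda+\rho N$. Both terms have covariance at most $\Id/4\lambda^2$, and $\E(\rho N|G^-)=0$.
\item[(iii)] If $h\colon\R^n\to\R$ is odd and $\E h^2(Y)\leq1$, then
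\[
\Big\|\E\big(h(sY)\,|\,G^-\big)-\frac{1}{M_1\lambda}\inr{\E h(Y)Y,G^-}\Big\|_{L_2}\leq2^{-Q}.
\]
\end{enumerate}
Only (iii) needs an argument. Let $\sum_jf_j(H)$ be the expansion of $\E(h(Y)|H)$ in Hermite chaoses. Its linear part is $f_1(x)=\inr{\E h(Y)H,x}=\lambda^{-1}\inr{\E h(Y)Y,x}$. By Mehler's formula, $\E(h(sY)|G^-,s,\rho)=s\sum_j\rho^jf_j(G^-)$. Averaging over $(s,\rho)$ multiplies $f_1$ by $1/M_1$, removes the other terms with $j\leq Q$, and multiplies each remaining term by at most $2^{-Q}$ in absolute value.

\vspace{0.5em}
\noindent\underline{\bf Step 2:} \emph{The chain.}
Let $G_0$ be standard gaussian. Given the past, draw $(\omega_i,G_i)$ from the law of $(\omega,G^+)$ conditioned on $G^-=G_{i-1}$, and write $\omega_i=(s_i,\rho_i,Y_i')$.

We claim that $\omega_1,\dots,\omega_i,G_i$ are independent and that $G_i$ is standard gaussian. Indeed, if this holds for $i-1$, then $(G_{i-1},\omega_i,G_i)$ is independent of $(\omega_j)_{j<i}$ and is distributed as $(G^-,\omega,G^+)$, so (i) gives the claim for $i$.

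By (ii), $G_i-G_0$ is a sum of $i$ independent centred vectors $-\rho_jY_j'/\lambda$ and of $i$ martingale differences. Hence $\|\inr{G_i-G_0,\theta}\|_{L_2}\leq\sqrt i/\lambda\leq1/2$ for $i\leq r$. Consequently, the matrices $S_i=\E G_0G_i^{T}$ satisfy $\|S_i-\Id\|_{\rm op}\leq1/2$, and $S=\frac1r\sum_{i=1}^rS_{i-1}$ has $\|S^{-1}\|_{\rm op}\leq2$. By the Markov property and (iii), for $h$ as in (iii),
\begin{equation}\label{eq:corr}
\Big|\E\inr{G_0,\theta}h(s_iY_i')-\frac1{M_1\lambda}\E\inr{S_{i-1}Y,\theta}h(Y)\Big|\leq2^{-Q}.
\end{equation}

Let $\chi$ be a random sign and $\pi$ a uniform permutation of $\{1,\dots,r\}$, independent of each other and of the chain. Set
\[
\tilde G=\chi G_0,\qquad Y_i=\chi s_{\pi(i)}Y'_{\pi(i)} .
\]
Since $Y$ is symmetric, the $Y_i$ are independent copies of $Y$. Averaging \eqref{eq:corr} gives the same estimate with $(\tilde G,Y_i,S)$ in place of $(G_0,s_iY_i',S_{i-1})$. For even $h$ both expectations in that estimate vanish, so it holds for every $h$ with $\E h^2(Y)\leq1$. By duality,
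\begin{equation}\label{eq:linear}
\E(\tilde G|Y_i)=\frac{SY_i}{M_1\lambda}+R_i,\qquad\|\inr{R_i,\theta}\|_{L_2}\leq2^{-Q},
\end{equation}
where the $R_i$ are independent and centred.

\vspace{0.5em}
\noindent\underline{\bf Step 3:} \emph{Extracting the linear part.}
Let $\Phi=\E(\tilde G|Y_1,\dots,Y_r)$ and let $\Phi=\sum_{j\geq1}\Phi_j$ be its Hoeffding decomposition by degree. Then $\Phi_1=\sum_i\E(\tilde G|Y_i)$. For $0\leq v\leq1$, the vector $P_v\Phi=\sum_jv^j\Phi_j$ is the conditional expectation of $\Phi$ after each $Y_i$ has been resampled independently with probability $1-v$. By Jensen's inequality, $\pm P_v\Phi\cx G$. Hence
\[
\Psi=M_2\,\E_{s',\rho'}\,s'P_{\rho'}\Phi
\]
satisfies $\Psi\cx M_2G$. Also, by orthogonality of the $\Phi_j$, $\|\inr{\Psi-\Phi_1,\theta}\|_{L_2}\leq M_22^{-Q}$.

Put $F=M_1\lambda S^{-1}\Psi$, so that $F\cx2M_1M_2\lambda G\cx16Q^3\lambda G$. By \eqref{eq:linear},
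\[
E=\sum_{i=1}^rY_i-F=M_1\lambda S^{-1}\Big(\Phi_1-\Psi-\sum_{i=1}^rR_i\Big).
\]
Therefore $(\E\|E\|_2^2)^{1/2}\leq2M_1\lambda\sqrt n(M_2+\sqrt r)2^{-Q}\leq10^{-3}\lambda$ if $C_0$ is large enough.
\end{proof}

\subsection{Averaging the blocks}

\begin{Proposition}\label{prop:avg}
Let $F_j$ be independent copies of a finitely supported vector $F$ with $F\cx\frac\beta2G$ and $\Sigma=\Cov(F)\preceq2\,\Id$, where $\beta\geq2$. For all integers $J\geq1$ and $b\geq\beta^2\log(en)$,
\[
\Big|\,\E\Big\|\sum_{j=1}^{Jb}F_j\Big\|-\sqrt{Jb}\,\E\|\Sigma^{1/2}G\|\,\Big|\leq C\Big(J\sqrt{\log(en)}+\beta\sqrt b\Big)\ell .
\]
\end{Proposition}

\begin{proof}
By Theorem \ref{thm:tools}(2) and (3) there is a vector $W=\Theta(g)$ such that $F+W$ is distributed as $\beta G$ and $\E(W|F)=0$. Here $g$ is standard gaussian and independent of $F$, and $\Theta$ is a $\beta$-Lipschitz map that depends on $F$. Let $g'$ be an independent copy of $g$, and let $\tau$ be the symmetric part of
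\[
\int_0^1\nabla\Theta\big(vg+\sqrt{1-v^2}g'\big)\,\nabla\Theta(g)^{T}\,dv .
\]
The gaussian covariance identity shows that for smooth $\phi$ with bounded Hessian,
\begin{equation}\label{eq:stein}
\E\big(\inr{W,\nabla\phi(W)}\,|\,F\big)=\E\big({\rm tr}(\tau\nabla^2\phi(W))\,|\,F\big).
\end{equation}
In particular $\E\tau=\Cov(W)=\beta^2\Id-\Sigma$. Since $\|\tau\|_{\rm op}\leq\beta^2$, the matrix $\beta^2\Id-\tau$ lies between $0$ and $2\beta^2\Id$. Its mean is $\Sigma$, so its second moment is at most $4\beta^2\Id$. Let $(F_j,W_j,\tau_j)$ be independent copies of $(F,W,\tau)$ and put $\Xi=\sum_{j\leq b}(\tau_j-\E\tau)$. By the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro},
\begin{equation}\label{eq:bern}
\E\|\Xi\|_{\rm op}\leq C\big(\beta\sqrt{b\log(en)}+\beta^2\log(en)\big)\leq2C\beta\sqrt{b\log(en)} .
\end{equation}

Write $\bar F=\sum_{j\leq b}F_j$ and $\bar W=\sum_{j\leq b}W_j$. Let $U$ be an independent centred gaussian vector with covariance $b(\beta^2\Id-\Sigma)\succeq\frac12b\beta^2\Id$. Fix $y\in\R^n$ and set
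\[
\phi_v(x)=\E\|y+x+\sqrt{1-v}\,U\|,\qquad h(v)=\E\phi_v(\bar F+\sqrt v\,\bar W).
\]
For $v<1$ the function $\phi_v$ is smooth and convex. The vector $\sqrt{1-v}\,U$ has $\eta G$ as an independent summand, where $\eta=\beta\sqrt{(1-v)b/2}$, and the gradient of the norm belongs to $K^\circ$ almost everywhere. Gaussian integration by parts therefore gives ${\rm tr}\,\nabla^2\phi_v\leq\ell/\eta$. By \eqref{eq:stein} and the heat equation, for $0<v<1$,
\[
|h'(v)|=\tfrac12\big|\E\,{\rm tr}\big(\Xi\,\nabla^2\phi_v(\bar F+\sqrt v\,\bar W)\big)\big|\leq\frac{\ell\,\E\|\Xi\|_{\rm op}}{\beta\sqrt{2(1-v)b}} .
\]
Note that $\bar F+\bar W$ is distributed as $\sqrt b\,\Sigma^{1/2}G+U$, with $G$ independent of $U$. Integrating and using \eqref{eq:bern},
\[
\Big|\E\|y+\bar F+U\|-\E\|y+\sqrt b\,\Sigma^{1/2}G+U\|\Big|\leq C\sqrt{\log(en)}\,\ell .
\]
The same $U$ appears on both sides, so it can serve all $J$ groups of $b$ summands. Replace the groups in $\sum_{j\leq Jb}F_j+U$ by gaussian vectors one at a time, conditioning on the other groups. Adding $U$ at the start and removing it at the end costs at most $2\E\|U\|\leq2\beta\sqrt b\,\ell$.
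\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

The vector $Y$ is distributed as the $L_2$ limit of $\chi\,\E(Y|\mathcal F_\nu)$, where $\chi$ is an independent sign and $(\mathcal F_\nu)$ is a suitable increasing sequence of finite $\sigma$-algebras. Conditioning increases neither the covariance nor the $\psi_2$ norms. We may therefore assume that $Y$ is finitely supported, provided that for the lower bound we only use $\Cov(Y)\succeq0.49\,\Id$.

By Theorem \ref{thm:tools}(1), $Y\cx\frac\lambda2G$ with $\lambda=C\kappa\geq4$. Let $r=\lfloor\lambda^2/4\rfloor\geq\lambda^2/8$. If $m\leq r$, Proposition \ref{prop:block} gives $\E\|\sum_{i\leq m}Y_i\|\leq C\lambda q^3\ell+\lambda\mathcal R$. This is the upper bound, and the lower bound is not claimed in that range.

Let $m>r$. By Proposition \ref{prop:block}, $r^{-1/2}\sum_{i\leq r}Y_i=F+E$, where $F$ is finitely supported, $F\cx\frac\beta2G$ for $\beta=Cq^3$, and $(\E\|E\|_2^2)^{1/2}\leq0.01$. Thus $\Sigma=\Cov(F)\preceq2\,\Id$, and $\Sigma\succeq\frac49\Id$ if $\Cov(Y)\succeq0.49\,\Id$.

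Choose integers $J\sim\beta^2$ and $b_0\sim\beta^2\log(en)$ such that for $b\geq b_0$, Proposition \ref{prop:avg} applies and its error is at most $0.2\sqrt{Jb}\,\ell$. A sum of $Jb$ independent copies of $E$ has expected norm at most $0.01\sqrt{Jb}\,\mathcal R$. Hence, for $b\geq b_0$,
\[
\Big|\frac1{\sqrt{rJb}}\,\E\Big\|\sum_{i=1}^{rJb}Y_i\Big\|-\E\|\Sigma^{1/2}G\|\Big|\leq0.22\,\ell .
\]
Here $\E\|\Sigma^{1/2}G\|\leq\sqrt2\ell$, and it is at least $\frac23\ell$ when $\Sigma\succeq\frac49\Id$. Finally, $rJb_0\leq C\kappa^2q^{13}$, and $\E\|\sum_{i\leq j}Y_i\|$ is non-decreasing in $j$. Both claims follow by rounding $m$ up or down to a number $rJb$ with $b\geq b_0$. \qed

\begin{Corollary}\label{cor:mult}
Let $Y$ be as in the first part of Theorem \ref{thm:comp}. Let $(g_i)_{i=1}^m$ be independent of $(Y_i)_{i=1}^m$, and let each $g_i$ be centred gaussian with variance at most $1$; the $g_i$ may be dependent. Then
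\[
\E\Big\|\sum_{i=1}^mg_iY_i\Big\|\leq C(\sqrt m+\kappa q^7)\,\ell .
\]
\end{Corollary}

\begin{proof}
Let $I_x=\{i:|g_i|>x\}$. By symmetry, the triangle inequality and Theorem \ref{thm:comp}, the left-hand side is at most
\[
\int_0^\infty\E\Big\|\sum_{i\in I_x}Y_i\Big\|dx\leq C\ell\int_0^\infty\Big(\sqrt{\E|I_x|}+\kappa q^{13/2}\,\PP(I_x\neq\emptyset)\Big)dx .
\]
Now use $\E|I_x|\leq2me^{-x^2/2}$ and $\E\max_i|g_i|\leq C\sqrt q$.
\end{proof}

\section{An arbitrary normalisation---proof of Theorem \ref{thm:lower}(b)}

Let $p=\delta k$, $q=\log(emn)$ and $\kappa=\kappa_{p/2}(Z)$. Choose a symmetric set $B$ with $\PP(Z\notin B)\leq e^{-p/2}$ for which the marginals of $Z\IND_B(Z)$ have $\psi_2$ norm at most $2\kappa$. Let $\bar D$ be the matrix with columns $Z_i\IND_B(Z_i)$.

Fix $K$ with $d^\ast(K)=k$. With probability at least $1-e^{-p}-me^{-p/2}\geq1/2$, we have $\|\bar D\Gamma u\|\geq\Lambda\|u\|_2$ for all $u\in\R^d$. Let $g$ be an independent standard gaussian vector in $\R^d$. The coordinates of $\Gamma g$ have variance at most $A^2d/m$, so by Corollary \ref{cor:mult},
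\[
\tfrac12\Lambda\,\E\|g\|_2\leq\E\|\bar D\Gamma g\|\leq CA\sqrt d\Big(1+\frac{\kappa q^7}{\sqrt m}\Big)\ell .
\]
It follows that (a) holds with $A$ replaced by $A'=CA^2(1+\kappa q^7/\sqrt m)$.

The conditions on the dimensions in Proposition \ref{prop:tail} do not involve $A$. We may thus apply it with $A'$, and obtain
\[
\kappa^2\leq\frac{C(A')^2m}{\delta^2k}\leq C(A,\delta)\Big(\frac mk+\frac{\kappa^2q^{14}}k\Big).
\]
If $c_1$ is large, the last term can be absorbed in the left-hand side, and $\kappa^2\leq2C(A,\delta)m/k$. Then $A'$ is bounded in terms of $A$ and $\delta$, and the second estimate in Proposition \ref{prop:tail} completes the proof. \qed

\section{The matching upper bound---proof of Theorem \ref{thm:upper}}

Choose $B$ as in Definition \ref{def:sigma} for $\sigma=2\sigma_p(Z)$. Put $Y=Z\IND_B(Z)$, and let $\bar D$ have columns $Y_i=Z_i\IND_B(Z_i)$. Since $\PP(\bar D\neq D)\leq me^{-p}$, it suffices to treat $\bar D$. By the fourth moment assumption and the Cauchy-Schwarz inequality, $\frac12\Id\preceq\Cov(Y)\preceq\Id$. By \eqref{eq:mgf}, the marginals of $Y$ have $\psi_2$ norm at most $\sqrt2\sigma$.

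Fix $K$ with $d^\ast(K)\geq k$, so that $\mathcal R\leq\ell/\sqrt k$. Let $g$ be an independent standard gaussian vector in $\R^m$, and set
\[
\mathcal L(\bar D)=\frac1{\sqrt m}\sup_{t\in K^\circ}\|\bar D^{T}t\|_2,\qquad f(\bar D)=\frac1{\sqrt m}\,\E_g\|\bar Dg\| .
\]
Thus $\mathcal L(\bar D)$ is the Lipschitz constant of $x\mapsto\|\bar Dx\|/\sqrt m$.

\vspace{0.5em}
\noindent\underline{\bf Step 1:} \emph{The Lipschitz constant.}
By \eqref{eq:mgf} and Markov's inequality, $\PP(\|\bar D^{T}\theta\|_2^2>2m+\sigma^2x)\leq e^{-x}$ for $\theta\in S^{n-1}$. Since $m\geq\sigma^2k$,
\begin{equation}\label{eq:link}
\PP\Big(m^{-1/2}\|\bar D^{T}t\|_2>\sqrt{3x/k}\,\|t\|_2\Big)\leq e^{-x}\qquad\text{for }t\in\R^n,\ x\geq k .
\end{equation}
By the majorizing measure theorem \cite{Tal}, there are maps $\pi_j\colon K^\circ\to K^\circ$, taking at most $2^{2^j}$ values, such that $\sup_t\sum_{j\geq0}2^{j/2}\|t-\pi_jt\|_2\leq C\ell$. Let $k\leq2^{j_0}<2k$ and $v\geq8$. Apply \eqref{eq:link} with $x=v2^{j_0}$ to the points $\pi_{j_0}t$, and with $x=v2^j$ to the links $\pi_{j+1}t-\pi_jt$ for $j\geq j_0$. By the union bound, with probability at least $1-e^{-vk/2}$,
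\[
\mathcal L(\bar D)\leq C\sqrt v\,\big(\mathcal R+\ell/\sqrt k\big).
\]
Hence, for $\mathcal L_0=C_1\ell/\sqrt k$,
\begin{equation}\label{eq:lip}
\PP(\mathcal L(\bar D)>\mathcal L_0)\leq e^{-k}\qquad\text{and}\qquad\E\mathcal L^2(\bar D)\leq\mathcal L_0^2 .
\end{equation}

\noindent\underline{\bf Step 2:} \emph{Concentration of $f$.}
Let $t(g)\in K^\circ$ be a measurable choice of a norming functional for $\bar Dg$, and put $\alpha_i=m^{-1/2}\E_g\,g_i\inr{Y_i,t(g)}$. Then $\sum_i\alpha_i=f(\bar D)$ and, by the Cauchy-Schwarz inequality, $\sum_i\alpha_i^2\leq\mathcal L^2(\bar D)$. If a matrix $D'$ agrees with $\bar D$ on the set of columns $I$, then by Jensen's inequality
\begin{equation}\label{eq:cert}
f(D')\geq\frac1{\sqrt m}\E_g\Big\|\sum_{i\in I}g_iY_i\Big\|\geq f(\bar D)-\sum_{i\notin I}|\alpha_i| .
\end{equation}
Talagrand's convex distance inequality \cite{Tal95} therefore shows that for $x\in\R$ and $y>0$,
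\[
\PP(f\leq x)\cdot\PP(f\geq x+y,\ \mathcal L\leq\mathcal L_0)\leq\exp(-y^2/4\mathcal L_0^2).
\]
Let $\Lambda$ be a median of $f(\bar D)$. Taking $y=\eps\ell$ and $x\in\{\Lambda,\Lambda-y\}$, and using \eqref{eq:lip},
\begin{equation}\label{eq:fconc}
\PP\big(|f(\bar D)-\Lambda|\geq\eps\ell\big)\leq Ce^{-c\eps^2k}.
\end{equation}

By \eqref{eq:cert} and Jensen's inequality, replacing the $i$-th column by $0$ decreases $f$ by an amount between $0$ and $|\alpha_i|$. The Efron-Stein inequality gives ${\rm Var}(f)\leq\mathcal L_0^2$, and so $|\Lambda-\E f|\leq C\ell/\sqrt k$. Since $m\geq C\sigma^2\log^{14}(emn)$, Corollary \ref{cor:mult} gives $\E f\leq C\ell$. By symmetry, Jensen's inequality and Theorem \ref{thm:comp},
\[
\E f\geq\frac{\E|g_1|}{\sqrt m}\,\E\Big\|\sum_{i=1}^mY_i\Big\|\geq c\ell .
\]
As $k$ exceeds a large constant, $\Lambda\sim\ell$.

\vspace{0.5em}
\noindent\underline{\bf Step 3:} \emph{Fixing $\Gamma$.}
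Here we use the rearrangement idea of \cite{BM}. Let $x^\sharp$ denote the non-decreasing rearrangement of $x\in\R^m$, and let $\mu_i$ be the average of the gaussian quantile function over $(\frac{i-1}m,\frac im]$. The expected squared $W_2$ distance between the gaussian law and its empirical measure is at most $C(\log\log m)/m$ \cite[Corollary 6.14]{BL}. By Jensen's inequality, $\E\|g^\sharp-\mu\|_2^2\leq C\log\log m\leq\eps^2k/4$. Rearrangement is $1$-Lipschitz, so gaussian concentration gives
\begin{equation}\label{eq:sort}
\PP\big(\|g^\sharp-\mu\|_2>\eps\sqrt k\big)\leq e^{-\eps^2k/8}.
\end{equation}
Let $\mathcal N$ be an $\eps$-net in $S^{d-1}$ with $|\mathcal N|\leq(3/\eps)^d$, and define
\[
\Omega=\Big\{\Gamma:\ \max_{u\in\mathcal N}\|(\sqrt m\,\Gamma u)^\sharp-\mu\|_2\leq\eps\sqrt k\Big\}.
\]
By \eqref{eq:sort} and the bound on $d$, $\PP(\Gamma\in\Omega)\geq1-e^{-\eps^2k/16}$.

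Fix $\Gamma\in\Omega$ and $u\in\mathcal N$. Let $x_g$ be the vector $\sqrt m\,\Gamma u$ with its coordinates permuted into the same order as those of $g$. The columns of $\bar D$ are iid and independent of $g$, so $\bar Dx_g/\sqrt m$ is distributed as $\bar D\Gamma u$. By \eqref{eq:lip}, \eqref{eq:fconc}, \eqref{eq:sort} and gaussian concentration given $\bar D$, the following hold together with probability at least $1-Ce^{-c\eps^2k}$:
\[
\mathcal L(\bar D)\leq\mathcal L_0,\quad\|x_g-g\|_2\leq2\eps\sqrt k,\quad\Big|\frac{\|\bar Dg\|}{\sqrt m}-f(\bar D)\Big|\leq\eps\ell,\quad|f(\bar D)-\Lambda|\leq\eps\ell .
\]
Hence $\PP_Z\big(\,|\,\|\bar D\Gamma u\|-\Lambda|>(2C_1+2)\eps\ell\big)\leq Ce^{-c\eps^2k}$. The union bound over $\mathcal N$ and the standard passage from a net to the sphere (see \cite[Lemma 2.1]{BM}) give \eqref{eq:DM}. The constant in front of the exponential is absorbed because $\eps^2k$ is large. \qed

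\section{The examples---proof of Proposition \ref{prop:ex}}

All the vectors in question satisfy $L_4-L_2$ norm equivalence, so by Lemma \ref{lem:sk} it is enough to estimate $\kappa_p$.

\vspace{0.5em}
\noindent(1) Let $z_1,\dots,z_n$ be the coordinates of $Z$, and let $M=c_\gamma(2p)^{1/\gamma}$ and $B=[-M,M]^n$. Then $\PP(Z\notin B)\leq ne^{-2p}\leq e^{-p}$. For $t\leq M$ we have $(t/c_\gamma)^\gamma\geq2pt^2/M^2$. So the independent symmetric variables $z_j'=z_j\IND_{\{|z_j|\leq M\}}$ have $\psi_2$ norm at most $CM/\sqrt p$. Since $|\inr{Z,\theta}|\IND_B(Z)\leq|\sum_j\theta_jz_j'|$, the upper bound follows.

Conversely, let $t=c_\gamma(p-\log2)^{1/\gamma}$. Every $B$ with $\PP(Z\notin B)\leq e^{-p}$ satisfies $\PP(|z_1|>t,Z\in B)\geq e^{-p}$. Hence $\kappa_p^2\geq t^2/(p+\log2)$.

\vspace{0.5em}
\noindent(2) The upper bound holds because $\inr{Z,\theta}^2\leq n^{1-\gamma/2}|\inr{Z,\theta}|^\gamma$.

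For the example, let $r=\lceil n^{\gamma/2}/\log n\rceil$. The dual BCH construction of \cite{ABI}, multiplied by a random sign, gives a symmetric vector $Z\in\{-1,1\}^n$ that has $2r$-wise independent unbiased coordinates and takes at most $4n^r$ values. It is isotropic, and $\E\inr{Z,\theta}^{2j}\leq j^j$ for $j\leq r$ and $\theta\in S^{n-1}$. By Markov's inequality, $\PP(\inr{Z,\theta}^2>x)$ is at most $e^{1-x/e}$ for $x\leq er$, and at most $\exp(-r\log(x/r))$ for $er\leq x\leq n$.

The function $x^{-\gamma/2}r\log(x/r)$ is unimodal, and it is at least $c(\gamma)$ at $x=er$ and at $x=n$. It is therefore at least $c(\gamma)$ in between, and $\|\inr{Z,\theta}\|_{\psi_\gamma}\leq L(\gamma)$.

Finally, a set $B$ with $\PP(Z\in B)\geq1/2$ contains an atom $z$ of mass at least $1/(8n^r)$. Testing the $\psi_2$ condition in the direction $z/\sqrt n$ gives
\[
\kappa_p^2\geq\frac{n}{\log(16n^r)}\geq c(\gamma)\,n^{1-\gamma/2}.
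\]
This completes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.

\bibitem{ABI} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

\bibitem{AGM} S.~Artstein-Avidan, A.~Giannopoulos and V.~D.~Milman. \emph{Asymptotic Geometric Analysis, Part I}. AMS, 2015.

\bibitem{BM} D.~Bartl and S.~Mendelson. Optimal non-gaussian Dvoretzky-Milman embeddings. arXiv:2309.12069.

\bibitem{BL} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.} 261, 2019.

\bibitem{Br} S.~Brazitikos. A quantitative reverse Harg\'e inequality and applications in convex geometry. arXiv:2612.43060.

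\bibitem{Caf} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.

\bibitem{Cha} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.

\bibitem{Dv} A.~Dvoretzky. Some results on convex bodies and Banach spaces. \emph{Proc. Internat. Sympos. Linear Spaces}, Jerusalem, 1961.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48, 2020.

\bibitem{Har} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 2004.

\bibitem{HST} D.~M.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem{LSS} Y.~P.~Liu, A.~Sah and M.~Sawhney. A Gaussian fixed point random walk. \emph{Proc. ITCS}, 2022.

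\bibitem{Men} S.~Mendelson. An isomorphic Dvoretzky-Milman Theorem using general random ensembles. arXiv:2010.14404.

\bibitem{MT} S.~Mendelson and N.~Tomczak-Jaegermann. A subgaussian embedding theorem. \emph{Israel J. Math.} 164, 2008.

\bibitem{Mil} V.~D.~Milman. A new proof of A.~Dvoretzky's theorem on cross-sections of convex bodies. \emph{Funkcional. Anal. i Prilo\v{z}en.} 5, 1971.

\bibitem{Nik} E.~M.~Nikishin. Resonance theorems and superlinear operators. \emph{Russian Math. Surveys} 25, 1970.

\bibitem{Pis} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{Str} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{Tal95} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.

\bibitem{Tal} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

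\bibitem{Tro} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.

\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

\end{thebibliography}

\end{document}
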